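```latex
\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\title{On the Low-SNR Equivalence for\\ Continuous-Time Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
A continuous-time white Gaussian channel is commonly regarded as equivalent to a discrete-time Gaussian channel at low signal-to-noise ratio (SNR). Liu and Han extended this principle to feedback and multi-user channels. Their approximation theorems concern the mutual information of one sufficiently regular encoder, so for capacity regions the principle remained a heuristic. We prove it, under power constraints alone, for every finite white Gaussian network with jointly nondegenerate noises, allowing arbitrary message demands, relays and instantaneous noiseless feedback. If $\cC$ is the continuous-time capacity region and $\cC_\delta$ is the capacity region of the network sampled with stepsize $\delta$, then
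$$
\frac{1}{1+\lambda\delta}\,\cC \subset \cC_\delta \subset \cC \qquad \mbox{for all } \delta>0,
$$
where $\lambda$ is any bound, valid for all codes, on the received SNR in every direction of the joint output space. No formula for either region is needed.

We also show that, over this class of networks, the factor $1/(1+\lambda\delta)$ is the best possible for every $\lambda$ and $\delta$. In particular, it cannot be replaced by the point-to-point factor $\log(1+\lambda\delta)/(\lambda\delta)$. The worst case is approached by interference channels with many weak interferers of equal strength. For these channels we show that treating interference as noise is asymptotically sum-rate optimal at any fixed total interference power, by means of an entropic central limit estimate that is uniform in the block length.
\end{abstract}

\section{Introduction} \label{intro}

The white Gaussian channel goes back to Shannon~\cite{sh48}. In the Brownian motion formulation it reads
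\begin{equation} \label{p2p}
Y(t)=\int_0^t X(s)\,ds+B(t),
\end{equation}
where $B$ is a standard Brownian motion and the input has average power at most $P$. Its capacity is $C=P/2$, with or without feedback~\cite{ka71}. If the input is held constant over slots of length $\delta$ and the output is read once per slot, then (\ref{p2p}) becomes a discrete-time Gaussian channel with SNR $P\delta$, the same one that Nyquist sampling produces at bandwidth $1/(2\delta)$. Its capacity per unit time is
\begin{equation} \label{shannon-factor}
C_\delta=\frac{1}{2\delta}\log(1+P\delta)=\frac{\log(1+P\delta)}{P\delta}\,C.
\end{equation}
This formula shows that $C_\delta$ tends to $C$, and it says how much is lost at each $\delta$. Both facts are obtained by computing the two capacities and comparing the answers. For a general relay channel, or a general multi-user channel with feedback, there are no such answers to compare.

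Liu and Han~\cite{lh17} looked for a direct link between the two settings that respects causality. They proved sampling and approximation theorems for feedback channels, and proposed an approximation approach to multi-user problems based on the following principle, which we phrase for networks:
\begin{quote}
{\em with or without feedback, a continuous-time white Gaussian network has the same capacity region as its discrete-time version in the limit of low SNR.} \hfill (E)
\end{quote}
They point out that their approach is heuristic as a way of deriving capacities, since their approximation theorems require Lipschitz and growth conditions that a power-limited code need not satisfy. The first problems they list for future work are to relax these conditions and to find the rate of convergence. The later papers~\cite{lh18,hs20} develop the sampling and approximation theorems further, with quantitative estimates in~\cite{hs20}. They concern the mutual information of a point-to-point channel.

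In this paper we prove (E) for finite networks with jointly nondegenerate noises, and we determine the worst-case loss at every stepsize. Theorem~\ref{main} states that
\begin{equation} \label{sandwich}
\frac{1}{1+\lambda\delta}\,\cC \subset \cC_\delta \subset \cC,
\end{equation}
where $\lambda$ bounds the received SNR in the sense of Definition~\ref{admissible}. Theorem~\ref{sharp} states that no larger function of $\lambda$ and $\delta$ works for all such networks.

The quantitative statement cannot be obtained just by sampling a good continuous-time code. Such a code may oscillate arbitrarily fast, so the stepsize that it tolerates depends on the code and may shrink as its rates approach the boundary of $\cC$. We therefore discretize with an uncontrolled stepsize first, and then fit many copies of the resulting code into the prescribed bandwidth by random spreading. The crosstalk between copies is asymptotically Gaussian. Adding suitably correlated artificial noise restores the original joint law of the noises at all nodes, so each copy runs as if on the original network.

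Several ingredients have precedents. The expression $1/(1+\lambda\delta)$ is the familiar efficiency of the matched filter in randomly spread CDMA~\cite{vs99,th99}. The closest network result that we know of is that of Shomorony and Avestimehr~\cite{sa13}. They use linear mixing, interleaving and an outer code to run an arbitrary Gaussian network code over non-Gaussian noise, at the same bandwidth. Our construction has a similar architecture, but reduces the bandwidth by an unbounded factor at a bounded cost. The speed of approach to the infinite-bandwidth limit is the subject of Verd\'u's wideband analysis~\cite{ve02}; see~\cite{ctv04} for multiple access and broadcast channels, whose capacity regions are known explicitly.

The rest of the paper is organized as follows.

In Section~\ref{networks}, we define the networks and state Theorems~\ref{main} and~\ref{sharp}. In Section~\ref{approximation}, we give the two approximation theorems behind (\ref{sandwich}). Theorem~\ref{discretize} passes from continuous time to some stepsize, and Theorem~\ref{spread} passes from that stepsize to a prescribed one.

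In Section~\ref{multi-user}, we draw consequences for particular multi-user channels and prove Theorem~\ref{sharp}. Its main ingredient is a converse for interference channels with many users (Theorem~\ref{many-users}), which rests on an entropic central limit estimate (Lemma~\ref{clt}). The longer proofs are given in the appendices.

\section{Continuous-Time Gaussian Networks} \label{networks}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\Id$ is an identity matrix, and $\preceq$ is the positive semidefinite order.

A network has nodes $i=1,\ldots,m$. Node $i$ has an input $X_i(t)\in\R^{p_i}$, where $p_i\ge0$, and a power limit $P_i>0$. Writing $X$ for the stacked input and $H=(H_1,\ldots,H_m)$ for a fixed real gain matrix with $q$ rows, we consider
\begin{equation} \label{network}
Y(t)=\int_0^t HX(s)\,ds+B(t), \qquad Y_i(t)=G_iY(t).
\end{equation}
Here $B$ is a standard $q$-dimensional Brownian motion, $G_i$ is an arbitrary fixed matrix, and $Y_i$ is what node $i$ observes. There are independent uniform messages $M=(M_1,\ldots,M_d)$. Node $i$ knows a prescribed subfamily $M^{(i)}$ of them, and has to decode another prescribed subfamily.

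Any network whose receiver noises have a nonsingular joint covariance takes the form (\ref{network}) after whitening. Noiseless feedback from node $j$ to node $i$ is then obtained by including the rows of $G_j$ in $G_i$. What the model excludes is a linear combination of the nodes' observations that is free of noise and yet depends on the inputs. This is the meaning of ``jointly nondegenerate'' in this paper.

A {\it scheme} of duration $T$ consists of finite message sets, progressively measurable encoders
\begin{equation} \label{encoders}
X_i(t)=x_i(t,M^{(i)},Y_{i,0}^t),
\end{equation}
and decoders that are measurable functions of $(M^{(i)},Y_{i,0}^T)$. We require only that (\ref{network})--(\ref{encoders}) have a weak solution with $\E\int_0^T|X|^2dt<\infty$, on a filtered probability space on which $M$ is measurable at time $0$. The law of $(M,Y)$ is then determined by the encoders; see Step 1 of Appendix~\ref{proof-discretize}. A scheme is a {\it code} if
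\begin{equation} \label{power}
\E\int_0^T|X_i(t)|^2\,dt\le P_iT, \qquad i=1,\ldots,m.
\end{equation}
Its error probability is the probability that some demanded message is decoded incorrectly. A tuple $(R_1,\ldots,R_d)\in\R_+^d$ is {\bf achievable} if there is a sequence of codes with $T\to\infty$, with at least $e^{TR_j}$ values of $M_j$, and with error probability tending to $0$. The {\bf capacity region} $\cC$ is the closure of the set of achievable tuples.

A scheme is {\it sampled with stepsize $\delta$} if $T$ is a multiple of $\delta$, each $X_i$ is constant on $[k\delta,(k+1)\delta)$ and is there a function of $M^{(i)},Y_i(\delta),\ldots,Y_i(k\delta)$, and the decoders read $Y_i$ only at multiples of $\delta$. Let $\cC_\delta$ be the capacity region for sampled codes that satisfy $\int_0^T|X_i|^2dt\le P_iT$ surely. With $x_k=\sqrt\delta\,X((k-1)\delta)$ and $y_k=(Y(k\delta)-Y((k-1)\delta))/\sqrt\delta$, a sampled scheme is just a strictly causal scheme for the discrete-time network
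\begin{equation} \label{discrete}
y_k=Hx_k+z_k, \qquad y_{i,k}=G_iy_k,
\end{equation}
where the $z_k$ are i.i.d.\ $N(0,\Id)$. Thus, if $\cD(P)$ denotes the usual capacity region of (\ref{discrete}) with powers $P=(P_1,\ldots,P_m)$, then
\begin{equation} \label{scaling}
\cC_\delta=\delta^{-1}\cD(\delta P).
\end{equation}

\begin{definition} \label{admissible}
A number $\lambda>0$ is an {\it SNR bound} for the network if every code satisfies
$$
\frac1T\int_0^T\Cov(HX(t))\,dt\preceq\lambda\,\Id.
$$
\end{definition}

An SNR bound can be read off from the gains. By Minkowski's inequality, it always suffices that
\begin{equation} \label{coherent}
\lambda\ge\max_{|v|=1}\Big(\sum_{i=1}^m\sqrt{P_i}\,|H_i^{\top}v|\Big)^2.
\end{equation}
If different nodes necessarily have independent inputs, as in multiple access and interference channels without feedback, then variances add, and it suffices that
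\begin{equation} \label{incoherent}
\sum_{i=1}^mP_iH_iH_i^{\top}\preceq\lambda\,\Id.
\end{equation}
For the channel (\ref{p2p}), both conditions read $\lambda\ge P$.

The following two theorems are our main results.

\begin{thm} \label{main}
Let $\lambda$ be an SNR bound for a network of the form (\ref{network}). Then, for every $\delta>0$,
$$
\frac{1}{1+\lambda\delta}\,\cC\subset\cC_\delta\subset\cC.
$$
In particular, $\cC$ is the closure of $\bigcup_{\delta>0}\delta^{-1}\cD(\delta P)$.
\end{thm}

\begin{proof}
The proof combines the two theorems of Section~\ref{approximation}, and is given in Appendix~\ref{proof-main}.
\end{proof}

\begin{thm} \label{sharp}
Let $\lambda,\delta>0$ and $\theta>1/(1+\lambda\delta)$. There is a Gaussian interference channel without feedback, with finitely many users and with SNR bound $\lambda$, for which $\theta\,\cC\not\subset\cC_\delta$.
\end{thm}

\begin{proof}
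See Section~\ref{IC}.
\end{proof}

\begin{rem}
We have defined $\cC$ with an expected power constraint and $\cC_\delta$ with a sure one. Theorem~\ref{main} therefore also shows that $\cC$ does not change if one requires strong solutions and an almost sure power constraint, such as the constraint used in~\cite{lh17}.
\end{rem}

\section{Approximation Theorems} \label{approximation}

Our first approximation theorem assumes nothing about the encoders beyond finite energy.

\begin{thm} \label{discretize}
For every scheme of duration $T$, there is a sequence of sampled schemes with the same duration and message sets, each having bounded encoders, whose inputs $X^{(n)}$ and outputs $Y^{(n)}$ have the following properties. The law of $(M,Y^{(n)})$ converges in total variation to that of $(M,Y)$, the error probabilities converge to that of the given scheme, and
$$
\int_0^T\Cov(X^{(n)}(t))\,dt\to\int_0^T\Cov(X(t))\,dt.
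$$
\end{thm}

\begin{proof}
See Appendix~\ref{proof-discretize}.
\end{proof}

The sampled encoders here are not the Euler--Maruyama approximations of~\cite{lh17}. They are $L^2$ approximations under the Wiener measure, and Girsanov's theorem carries the approximation over to the closed loop. This change of measure is a standard device in stochastic control~\cite{be71}; see~\cite{py23} for related discrete-time approximations of decentralized control problems.

Theorem~\ref{discretize} says nothing about the stepsize, and we now describe the construction that controls it. Fix a scheme of $n$ steps for (\ref{discrete}), called the {\it inner scheme}, which has bounded encoders and satisfies $\E x_k=0$ for all $k$. Put
$$
Q=\sum_{k=1}^n\E[x_kx_k^{\top}],
$$
and let $Q_{ii}$ be the diagonal block of $Q$ that belongs to node $i$. Choose $c>1$ and $\kappa>0$ such that
\begin{equation} \label{room}
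\kappa HQH^{\top}\prec(1-c^{-2})\,\Id.
\end{equation}

We run $J$ batches of $b$ copies of the inner scheme, all with independent uniform messages, over $J+n-1$ rounds. The copies in batch $g$ perform their $k$-th step in round $g+k-1$. Let $Q_r\preceq Q$ be the sum of $\E[x_kx_k^{\top}]$ over the steps $k$ that are performed in round $r$. By (\ref{room}), the matrix
\begin{equation} \label{topup}
\Sigma_r=(1-c^{-2})\,\Id-\kappa HQ_rH^{\top}
\end{equation}
is positive definite. Each round takes $\ell=\lceil b/\kappa\rceil$ uses of the network (\ref{discrete}), and round $r$ proceeds as follows.

\begin{enumerate}
\item[1)] For each copy $\alpha$ active in the round, draw a signature $a_\alpha\sim N(0,\Id/\ell)$ in $\R^\ell$ and a vector $\xi_\alpha\sim N(0,\Sigma_r)$ in $\R^q$. These are independent of each other and of everything before, and are known to all nodes.
\item[2)] Let $x_\alpha$ be the stacked input that copy $\alpha$ calls for at its current step. The nodes transmit the $\ell$ rows of $c\sum_\alpha a_\alpha x_\alpha^{\top}$. The outputs form the rows of
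\begin{equation} \label{W}
W=c\sum_\alpha a_\alpha(Hx_\alpha)^{\top}+Z,
\end{equation}
where $Z$ is the $\ell\times q$ matrix of channel noises.
\item[3)] The current output of copy $\alpha$ is declared to be
\begin{equation} \label{despread}
y_\alpha=c^{-1}W^{\top}a_\alpha+\xi_\alpha.
\end{equation}
\end{enumerate}

All these operations are local. In 2), node $i$ needs only its own components of the $x_\alpha$. In 3), it needs only $G_iy_\alpha$, which it computes from its own observation $WG_i^{\top}$ and the shared randomness. The shared randomness will be removed in Appendix~\ref{proof-main}.

\begin{thm} \label{spread}
Assume (\ref{room}), fix $J$, and let $b\to\infty$. Then, uniformly over the copies, the joint law of the messages and the $n$ declared outputs of a copy converges in total variation to the corresponding law of the inner scheme on (\ref{discrete}). Moreover, the expected energy of node $i$ per channel use is at most $c^2\kappa\tr Q_{ii}+o(1)$.
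\end{thm}

\begin{proof}
See Appendix~\ref{proof-spread}.
\end{proof}

For large $J$ and $b$, the construction spends about $1/\kappa$ channel uses per copy. Condition (\ref{room}) involves the total received energy of the inner scheme but not its length $n$. This is why the uncontrolled stepsize in Theorem~\ref{discretize} does no harm.

\section{Continuous-Time Multi-User Gaussian Channels} \label{multi-user}

\subsection{Transfer between Discrete and Continuous Time}

Theorem~\ref{main} carries any discrete-time inner or outer bound for (\ref{discrete}) over to continuous time. We give two examples.

{\bf Gaussian BCs.} Consider the physically degraded broadcast channel with feedback, with power $P$ and noise levels $N_1$ and $N_1+N_2$, where $N_1,N_2>0$. Applying Theorem~\ref{main} to El Gamal's discrete-time region~\cite{el81} gives
$$
\cC=\{(R_1,R_2)\in\R_+^2:\ N_1R_1+(N_1+N_2)R_2\le P/2\}.
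$$
So feedback does not help, a conclusion reached in~\cite{lh17} under regularity conditions on the input. For a broadcast channel with feedback, gains $\sqrt{snr_i}$ and independent noises, (\ref{sandwich}) holds with $\lambda=P\sum_i snr_i$. \hfill $\blacksquare$

{\bf Gaussian relay channels.} Let nodes $1,2,3$ be the source, the relay and the destination, with gain $g_{ij}$ from node $j$ to node $i$ and independent unit noises. By (\ref{coherent}), we may take
$$
\lambda=\Big(\sqrt{(g_{21}^2+g_{31}^2)P_1}+|g_{32}|\sqrt{P_2}\Big)^2.
$$
Although the continuous-time relay reacts instantaneously, the capacity equals the low-power slope of the strictly causal discrete-time capacity, for which bounds are given in~\cite{emz06}. A sampling rate of $\lambda/\eps$ achieves at least a fraction $1/(1+\eps)$ of it. \hfill $\blacksquare$

Theorem~\ref{main} also has a consequence that involves only discrete time. Roughly speaking, a capacity region keeps growing almost linearly in the power until the received SNR is of order one.

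\begin{cor} \label{linear}
If $\lambda>0$ satisfies (\ref{coherent}), then for every $t>0$,
$$
\cD(tP)\supset\frac{t}{1+\lambda t}\,\cD(P).
$$
\end{cor}

\begin{proof}
By (\ref{scaling}) and Theorem~\ref{main}, $\cD(tP)=t\,\cC_t\supset t\,\cC/(1+\lambda t)$ and $\cC\supset\cC_1=\cD(P)$.
\end{proof}

\subsection{Gaussian ICs with Many Users} \label{IC}

Let $K\ge3$ and $k=K-1$, and consider the discrete-time interference channel without feedback
\begin{equation} \label{ic}
y_i=\sqrt s\,x_i+\sum_{j\ne i}h_{ij}x_j+z_i, \qquad h_{ij}=\pm\sqrt{\beta/k}, \qquad i=1,\ldots,K,
\end{equation}
with unit input powers, unit noise variances and arbitrary fixed signs. Treating interference as noise achieves the rate $\frac12\log(1+s/(1+\beta))$ for every user. This strategy is known to be sum-rate optimal in the noisy-interference regime~\cite{av09,mk09,skc09}, where the interference is small compared with the direct signal. The following theorem says that it is asymptotically optimal for every fixed $\beta$ when the interference comes from many users.

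\begin{thm} \label{many-users}
For all $s,\beta>0$, every achievable rate tuple of (\ref{ic}) satisfies
$$
\frac1K\sum_{i=1}^KR_i\le\frac12\log\Big(1+\frac{s}{1+\beta}\Big)+C(\beta)\,k^{-1/6}\sqrt{1+\log k},
$$
where $C(\beta)$ depends only on $\beta$.
\end{thm}

\begin{proof}
See Appendix~\ref{proof-many-users}.
\end{proof}

The ordinary central limit theorem does not apply here, because the block length tends to infinity before $K$ does. The interference need not even be close to Gaussian, since it may contain low-rate components that a receiver can decode. We remove such components by conditioning on a very noisy observation of each input, and then use the following lemma. In it, $h$ is differential entropy and $D(\cdot\|\cdot)$ is the relative entropy between the laws of its arguments.

\begin{lem} \label{clt}
Let $U_1,\ldots,U_k$, $k\ge2$, be independent centered random vectors in $\R^n$ with finite second moments. Let $U_1^*,\ldots,U_k^*$ be independent centered Gaussian vectors with the same covariances, and let $Z\sim N(0,\Id)$ be independent of all of these. Put
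$$
L=\sqrt k, \qquad w=\frac8L\sum_{j=1}^kD\big(\sqrt L\,U_j+Z\,\big\|\,Z\big), \qquad v=\sum_{j=1}^k\E|U_j|^2.
$$
Then
$$
h\Big(\sum_jU_j^*+Z\Big)-h\Big(\sum_jU_j+Z\Big)\le\sqrt w\Big(\sqrt{n(1+\log k)}+\sqrt v+\sqrt n\Big)+\frac w2.
$$
\end{lem}

\begin{proof}
See Appendix~\ref{proof-clt}.
\end{proof}

The proof of the lemma is a Lindeberg replacement argument. The use of transportation inequalities to compare entropies in interference channels is due to Polyanskiy and Wu~\cite{pw16}, and conditioning on a weak Gaussian observation is the decomposition technique of~\cite{el20,am22}. The additional point here is that the linear part of the score does not contribute to the error of a replacement, which allows $k$ such errors to be summed.

We are now ready to prove that Theorem~\ref{main} is sharp.

\begin{proof}[Proof of Theorem~\ref{sharp}]
Choose $0<\beta<\lambda$ with $1/(1+\beta\delta)<\theta$, and then $s>0$ with $\sqrt s+\sqrt\beta<\sqrt\lambda$. Let $K$ be a power of $2$, let $S$ be a $K\times K$ Hadamard matrix, and let $S_0$ be its diagonal part. Consider the continuous-time interference channel with unit powers and
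$$
H=\sqrt s\,\Id+\sqrt{\beta/k}\,(S-S_0).
$$
Sender $i$ knows only $M_i$ and observes nothing, and receiver $i$ observes the $i$-th coordinate of $Y$. The operator norm of $H$ is at most $\sqrt s+\sqrt{\beta/k}\,(\sqrt K+1)$, which is less than $\sqrt\lambda$ for large $K$. By (\ref{incoherent}), $\lambda$ is then an SNR bound.

With stepsize $\delta'$, the sampled network is (\ref{ic}) with parameters $s\delta'$ and $\beta\delta'$. Treating interference as noise and letting $\delta'\to0$, we find $(s/2,\ldots,s/2)\in\cC$, in agreement with~\cite{lh17}. On the other hand, if $(R,\ldots,R)\in\cC_\delta$, then Theorem~\ref{many-users} and $\log(1+x)\le x$ give
$$
R\le\frac{s}{2(1+\beta\delta)}+\frac{C(\beta\delta)}{\delta}\,k^{-1/6}\sqrt{1+\log k}.
$$
For large $K$, the right-hand side is less than $\theta s/2$.
\end{proof}

\section{Conclusions and Future Work}

For white Gaussian networks with jointly nondegenerate noises, the continuous-time capacity region is the low-SNR limit of the discrete-time one. Over all such networks with SNR bound $\lambda$, the fraction of the region that can be guaranteed at stepsize $\delta$ is exactly $1/(1+\lambda\delta)$. Several questions are not covered by our results.

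1) The networks in Theorem~\ref{sharp} have many users. We do not know the best factor for a fixed number of nodes, or the best factor in terms of the larger quantity in (\ref{coherent}).

2) If the noises are singular and the signal leaves the range of their covariance, then the change of measure in Theorem~\ref{discretize} and the noise completion (\ref{topup}) both fail. Colored noise with feedback is also outside our method, because the construction rearranges channel uses in time.

3) Our codes use many copies of an inner scheme, and we have no useful bound on their delay. A version of Theorem~\ref{main} for error exponents would be of interest.

\section*{Appendices} \appendix

\section{Proof of Theorem~\ref{discretize}} \label{proof-discretize}

Let $\Omega$ be the product of the message sets and $C([0,T];\R^q)$, and let $\WW$ be the product of the uniform distribution and the Wiener measure. We regard the stacked encoder $x$ as a progressively measurable process on $\Omega$, and write $\|x\|^2=\int_0^T|x|^2dt$. If $x'$ is such a process with $\|x'\|$ bounded by a constant, then by Novikov's criterion
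$$
\Lambda(x')=\exp\Big(\int_0^T\langle Hx',dy\rangle-\frac12\|Hx'\|^2\Big)
$$
is a probability density with respect to $\WW$; see~\cite{ls01} for this criterion and for Girsanov's theorem. If $x'$ is a sampled encoder, then (\ref{network}) is solved uniquely by recursion, and Girsanov's theorem shows that its law is $\Lambda(x')\,d\WW$. Let $\mu$ be the law of $(M,Y)$ under the given scheme. We proceed in three steps.

{\bf Step 1.} In this step, we bound the energies. For $N>0$, put
$$
x_i^N(t)=x_i(t)\,\mathbf 1\Big\{\int_0^t|x_i|^2ds<N\Big\}, \qquad E_N=\{\|x_i\|^2<N\mbox{ for all }i\}.
$$
Then $x_i^N$ uses only the information of node $i$, we have $\|x_i^N\|^2\le N$, and $x^N=x$ on $E_N$. Let $d\mu_N=\Lambda(x^N)\,d\WW$. We claim that $\mu$ and $\mu_N$ agree on all measurable subsets of $E_N$.

On the space of the given weak solution, put $X^N=x^N(M,Y)$ and
$$
\tilde Y(t)=B(t)+\int_0^tHX^Nds, \qquad \frac{d\tilde\PX}{d\PX}=\exp\Big(-\int_0^T\langle HX^N,dB\rangle-\frac12\|HX^N\|^2\Big).
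$$
By Girsanov's theorem, $(M,\tilde Y)$ has law $\WW$ under $\tilde\PX$. The paths $Y$ and $\tilde Y$ agree until the energy of some node reaches $N$. Since the encoders are nonanticipating, the events $\{(M,Y)\in E_N\}$ and $\{(M,\tilde Y)\in E_N\}$ coincide. On this event, $Y=\tilde Y$ and $d\PX/d\tilde\PX=\Lambda(x^N)(M,\tilde Y)$, which proves the claim.

Since $\E\|X\|^2<\infty$, we have, as $N\to\infty$,
$$
\int_{E_N^c}\|x\|^2d\mu\to0, \qquad \int_{E_N^c}\|x^N\|^2d\mu_N\le mN\,\mu(E_N^c)\le mN\,\PX(\|X\|^2\ge N)\to0.
$$
Hence $\mu_N\to\mu$ in total variation. For the same reasons, the mean of $x^N$ under $\mu_N$ converges in $L^2[0,T]$ to $\E X$, and the expectation of $\int_0^Tx^N(x^N)^{\top}dt$ under $\mu_N$ converges to $\E\int_0^TXX^{\top}dt$. It therefore suffices to approximate $(x^N,\mu_N)$ for fixed $N$.

{\bf Step 2.} In this step, we sample the encoders. On each interval of a dyadic partition of $[0,T]$, replace $x_i^N$ by its average over the preceding interval, and by $0$ on the first interval. These adapted step processes converge to $x_i^N$ in $L^2(\WW\times dt)$. The value on an interval that starts at $t$ is a function of $(M^{(i)},Y_{i,0}^t)$. By path continuity and martingale convergence, it is an $L^2(\WW)$ limit of functions of $M^{(i)}$ and finitely many dyadic samples of $Y_i$ in $[0,t]$. We thus obtain sampled encoders $x^{(n)}$, with dyadic stepsizes, such that $\|x^{(n)}-x^N\|\to0$ in $L^2(\WW)$.

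Now silence node $i$ from the first slot whose transmission would bring its energy above $N+1$. This changes $x^{(n)}$ on a set of $\WW$-probability tending to $0$, and makes it bounded, with $\|x^{(n)}\|^2\le m(N+1)$. So the $L^2(\WW)$ convergence is preserved. By the It\^o isometry, $\Lambda(x^{(n)})\to\Lambda(x^N)$ in $\WW$-probability. As all of these are probability densities, Scheff\'e's lemma gives convergence in $L^1(\WW)$, that is, convergence of the laws in total variation. The energies are uniformly bounded, so the means and the integrated second moments of the inputs converge as in Step 1, and hence so do the integrated covariances.

{\bf Step 3.} In this step, we sample the decoders. The decoder of node $i$ takes finitely many values and is measurable with respect to $M^{(i)}$ and the dyadic samples of $Y_i$. It therefore agrees, outside a set of arbitrarily small $\mu_N$-probability, with a function of $M^{(i)}$ and finitely many such samples. An encoder sampled on a dyadic grid is also sampled on every finer one, so a common stepsize can be used. By the convergence in total variation, the error probabilities converge. A diagonal choice over $N$ completes the proof.

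\section{Proof of Theorem~\ref{spread}} \label{proof-spread}

The {\it history} of a copy consists of its messages and its declared outputs so far. We prove the following statement by induction on $r$.

\begin{quote}
For any two distinct copies, the joint law of their histories after round $r$ converges in total variation, as $b\to\infty$, to that of two independent runs of the inner scheme on (\ref{discrete}), stopped at the corresponding steps.
\end{quote}

Copies within a batch are exchangeable, so there are only finitely many types of pairs and the convergence is automatically uniform. The statement holds for $r=0$, because the messages are independent. Assume it for $r-1$, and let $\cF$ be the $\sigma$-field generated by all messages and everything that happens before round $r$. All sums over $\alpha$ below run over copies active in round $r$.

{\bf Step 1.} Each $x_\alpha$ is a bounded measurable function of the history of copy $\alpha$. Consider the average of $x_\alpha x_\alpha^{\top}$ over the batch that performs step $k$. By the induction hypothesis, its mean tends to $\E[x_kx_k^{\top}]$ and the variances of its entries tend to $0$. Since $b/\ell\to\kappa$,
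\begin{equation} \label{gram}
\frac1\ell\sum_\alpha x_\alpha x_\alpha^{\top}\to\kappa Q_r \quad\mbox{in probability}.
\end{equation}
The left-hand side is bounded by a constant independent of $b$.

{\bf Step 2.} Fix two copies, and let $S$ be the set of those among them that are active in round $r$. Let $W_0$ be the matrix (\ref{W}) with the terms $\alpha\in S$ deleted. Given $\cF$, the rows of $W_0$ are i.i.d.\ centered Gaussian vectors with the bounded covariance
$$
\Id+\frac{c^2}{\ell}\sum_{\alpha\notin S}Hx_\alpha x_\alpha^{\top}H^{\top}.
$$
By Chebyshev's inequality, (\ref{gram}) and (\ref{topup}),
\begin{equation} \label{white}
\frac{W_0^{\top}W_0}{c^2\ell}+\Sigma_r\to c^{-2}\Id+\kappa HQ_rH^{\top}+\Sigma_r=\Id \quad\mbox{in probability}.
\end{equation}

{\bf Step 3.} For $\alpha\in S$, (\ref{despread}) can be written as
$$
y_\alpha-Hx_\alpha=c^{-1}W_0^{\top}a_\alpha+\xi_\alpha+e_\alpha, \qquad e_\alpha=\sum_{\alpha'\in S}\big(\langle a_{\alpha'},a_\alpha\rangle-\mathbf 1\{\alpha'=\alpha\}\big)Hx_{\alpha'}.
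$$
Since the inputs are bounded, $\E|e_\alpha|=O(\ell^{-1/2})$. The vectors $\xi_\alpha$ are independent of $\cF$, $W_0$ and the signatures, and shifting $N(0,\Sigma_r)$ by $e$ changes it by at most $|\Sigma_r^{-1/2}e|$ in total variation. Deleting the terms $e_\alpha$ thus changes the conditional law of $(y_\alpha-Hx_\alpha)_{\alpha\in S}$ given $\cF$ by $o(1)$ in expected total variation.

The signatures $(a_\alpha)_{\alpha\in S}$ are independent of $(\cF,W_0)$. Given $(\cF,W_0)$, the vectors $c^{-1}W_0^{\top}a_\alpha+\xi_\alpha$, $\alpha\in S$, are therefore independent centered Gaussian vectors, and their covariance is the left-hand side of (\ref{white}). It follows that the conditional law of $(y_\alpha-Hx_\alpha)_{\alpha\in S}$ given $\cF$ converges, in expected total variation, to that of independent $N(0,\Id)$ vectors. This is the transition law of (\ref{discrete}), and the induction is complete.

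{\bf Step 4.} Given $\cF$, the expected energy of node $i$ in round $r$ is $c^2\sum_\alpha|x_{i,\alpha}|^2$, where $x_{i,\alpha}$ is its component of $x_\alpha$. By the convergence just proved and the boundedness of the encoders, its total expected energy is $c^2Jb(\tr Q_{ii}+o(1))$. The number of channel uses is $(J+n-1)\ell\ge Jb/\kappa$, which gives the last assertion.

\section{Proof of Theorem~\ref{main}} \label{proof-main}

A sampled code is a code, so $\cC_\delta\subset\cC$. For the other inclusion, let $(R_1,\ldots,R_d)$ be achievable in continuous time, and fix $0<\eps<1/6$.

\emph{The inner scheme:} Choose a code with these rates, with duration $T>1/\eps$, and with error probability less than $\eps$. By Theorem~\ref{discretize}, (\ref{power}) and Definition~\ref{admissible}, there is a scheme for (\ref{discrete}) of some length $n$, with the same message sets, bounded encoders and error probability less than $\eps$, such that $Q=\sum_k\Cov(x_k)$ satisfies
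\begin{equation} \label{Qbounds}
HQH^{\top}\prec(1+\eps)\lambda T\,\Id, \qquad \tr Q_{ii}<(1+\eps)P_iT.
\end{equation}
We may assume that $\E x_k=0$. Indeed, the nodes can subtract these deterministic means from their inputs, and node $i$ can add $G_iH\E x_k$ back to its observation.

\emph{Spreading:} Put
$$
c^2=1+\lambda\delta, \qquad \kappa=\frac{\delta}{(1+\eps)c^2T}.
$$
By (\ref{Qbounds}), $\kappa HQH^{\top}\prec\lambda\delta c^{-2}\,\Id=(1-c^{-2})\,\Id$, which is (\ref{room}), and also $c^2\kappa\tr Q_{ii}<\delta P_i$. Choose $J$ and then $b$ so large that
\begin{equation} \label{overhead}
\frac{Jb}{(J+n-1)\ell}\ge(1-\eps)\kappa.
\end{equation}
By Theorem~\ref{spread}, we may also assume that each copy has error probability less than $2\eps$, and that node $i$ has expected energy less than $\delta P_i$ per channel use. We call one run of this construction a {\it frame}.

\emph{The outer code:} Use $F$ frames with independent shared randomness, so that there are $N=FJb$ copies in all. Identify the set of values of the $j$-th inner message with a cyclic group of order $A_j\ge e^{TR_j}$. A Hamming ball of radius $6\eps N$ in the $N$-th power of this group has at most $2^NA_j^{6\eps N}$ elements. Greedy selection therefore gives a code with minimum distance greater than $6\eps N$ and at least $2^{-N}A_j^{(1-6\eps)N}$ codewords.

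Every node that knows the $j$-th message encodes it with this code, adds a shared independent uniform group element to each symbol, and uses the results as the inner messages. The inner messages are then independent and uniform, so the frames are i.i.d. By the law of large numbers, with probability tending to $1$ as $F\to\infty$, at most $3\eps N$ copies are in error and each node $i$ spends at most $\delta P_i$ per channel use. On this event, every demanded message is recovered by subtracting the shared group elements and decoding to the nearest codeword.

Now let a node fall silent as soon as its next transmission would exceed its total energy budget. This changes nothing on the event above, and makes the power constraint hold surely. Finally, fix a value of the shared randomness for which the error probability is at most its average. The result is a deterministic sampled code with stepsize $\delta$.

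\emph{The rates:} Each channel use takes time $\delta$. By (\ref{overhead}), the rate of the $j$-th message per unit time is at least
$$
\frac{(1-\eps)\kappa}{\delta}\big((1-6\eps)TR_j-\log2\big)^+\ge\frac{1-\eps}{1+\eps}\cdot\frac{\big((1-6\eps)R_j-\eps\log2\big)^+}{1+\lambda\delta}.
$$
Letting $\eps\to0$ and using that $\cC_\delta$ is closed, we obtain $\cC/(1+\lambda\delta)\subset\cC_\delta$. The last assertion of the theorem follows from (\ref{scaling}) by letting $\delta\to0$.

\section{Proof of Lemma~\ref{clt}} \label{proof-clt}

Write $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. We replace the $U_j$ by the $U_j^*$ one at a time, in an order chosen along the way. Suppose that $r\ge1$ indices have not yet been replaced. Let $Y$ be the current sum, including $Z$, and let $p$ be its density. Differentiating the Gaussian convolution gives
\begin{equation} \label{score}
\rho:=-\nabla\log p(Y)=\E[Z|Y], \qquad -\nabla^2\log p(y)=\Id-\Cov(Z|Y=y)\preceq\Id.
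\end{equation}
In particular, $\E\rho=0$ and $\|\rho\|_2^2\le n$, and the matrix $\Phi=\E[\rho Z^{\top}]=\E[\rho\rho^{\top}]$ satisfies $0\preceq\Phi\preceq\Id$.

{\bf Step 1.} In this step, we choose the next index. For each of the $r$ remaining indices, put
$$
f_j=\E[\rho|U_j], \qquad F_j=\E[\rho Z^{\top}|U_j]-\Phi.
$$
Then $f_j+F_jZ$ is the orthogonal projection of $\rho$ onto the space of random vectors $f(U_j)+F(U_j)Z$, where the vector $f(U_j)$ and the matrix $F(U_j)$ are centered and square integrable. By independence, these $r$ spaces are mutually orthogonal. By Bessel's inequality, some remaining index satisfies
\begin{equation} \label{bessel}
\|f_j\|_2^2+\|F_jZ\|_2^2\le n/r.
\end{equation}
Fix such a $j$.

{\bf Step 2.} In this step, we couple $Y$ with the next sum. Write
$$
Z=L^{-1/2}Z_1+(1-L^{-1})^{1/2}Z_2, \qquad A=U_j+L^{-1/2}Z_1,
$$
with independent standard Gaussian vectors $Z_1,Z_2$. Put $D_j=D(\sqrt L\,U_j+Z\|Z)$. Since a Gaussian law maximizes entropy for a given covariance, also $D(\sqrt L\,U_j^*+Z\|Z)\le D_j$.

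Talagrand's inequality~\cite{ta96} states that the squared quadratic Wasserstein distance from a law $\nu$ to $N(0,\Id)$ is at most $2D(\nu\|N(0,\Id))$. Applying it twice and using the triangle inequality, we obtain a vector $A^*$, with the law of $U_j^*+L^{-1/2}Z_1$, such that $\Delta_j=A^*-A$ satisfies
\begin{equation} \label{transport}
\|\Delta_j\|_2^2\le8D_j/L.
\end{equation}
We take $A^*$ to be conditionally independent of all the other variables given $A$. Then $Y^*=Y+\Delta_j$ has the law of the sum in which $U_j$ has been replaced by $U_j^*$. By the nonnegativity of relative entropy and (\ref{score}),
\begin{equation} \label{one-step}
h(Y^*)-h(Y)\le\E[-\log p(Y+\Delta_j)+\log p(Y)]\le\E\langle\rho,\Delta_j\rangle+\frac12\|\Delta_j\|_2^2.
\end{equation}

{\bf Step 3.} In this step, we bound the inner product in (\ref{one-step}). It equals $\E\langle\bar\rho,\Delta_j\rangle$, where $\bar\rho=\E[\rho|U_j,Z_1]$. Expand $\E[\rho|U_j,Z]$ in Hermite polynomials of $Z$, with coefficients depending on $U_j$. The terms of degrees $0$ and $1$ are $f_j$ and $(\Phi+F_j)Z$. Conditioning on $(U_j,Z_1)$ replaces $Z$ by $Z_1$ and multiplies the terms of degree $u$ by $L^{-u/2}$. Hence
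$$
\bar\rho=f_j+L^{-1/2}(\Phi+F_j)Z_1+\zeta, \qquad \|\zeta\|_2\le\sqrt n/L.
$$
Since $\Phi A=\Phi U_j+L^{-1/2}\Phi Z_1$, it follows from (\ref{bessel}) that
$$
\|\bar\rho-\Phi A\|_2\le\sqrt{n/r}+\|U_j\|_2+\sqrt n/L.
$$
The vectors $A$ and $A^*$ have the same second moments. Expanding the identity $\E\langle\Phi A^*,A^*\rangle=\E\langle\Phi A,A\rangle$ gives
$$
\E\langle\Phi A,\Delta_j\rangle=-\frac12\E\langle\Phi\Delta_j,\Delta_j\rangle\le0.
$$
So (\ref{one-step}) yields
$$
h(Y^*)-h(Y)\le\|\Delta_j\|_2\Big(\sqrt{n/r}+\|U_j\|_2+\sqrt n/L\Big)+\frac12\|\Delta_j\|_2^2.
$$

Finally, we sum over the $k$ replacements. We have $\sum_j\|\Delta_j\|_2^2\le w$ by (\ref{transport}), and also $\sum_{r=1}^k1/r\le1+\log k$ and $k/L^2=1$. The lemma now follows from the Cauchy--Schwarz inequality.

\section{Proof of Theorem~\ref{many-users}} \label{proof-many-users}

Consider a code of block length $n$ for (\ref{ic}). Its inputs $X_1,\ldots,X_K\in\R^n$ are independent and satisfy $\E|X_j|^2\le n$, and its outputs are
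$$
Y_i=\sqrt s\,X_i+N_i+Z_i, \qquad N_i=\sum_{j\ne i}h_{ij}X_j.
$$
By Fano's inequality, it suffices to bound $(nK)^{-1}\sum_iI(X_i;Y_i)$. Put
$$
a=\beta/k, \qquad L=\sqrt k, \qquad \gamma=La, \qquad \tau=k^{-1/6}.
$$

{\bf Step 1.} In this step, we choose the side information. Let $I_j(t)=I(X_j;\sqrt tX_j+Z)$, and let $m_j(t)$ be the minimum mean square error in estimating $X_j$ from $\sqrt tX_j+Z$. The function $m_j$ is nonincreasing with values in $[0,n]$, and $I_j'=m_j/2$ by the I-MMSE relationship~\cite{gsv05}. Since
$$
\int_0^\tau\big(m_j(t)-m_j(t+\gamma)\big)dt\le\int_0^\gamma m_j(t)\,dt\le\gamma n,
$$
there is $t_j\in[0,\tau]$ with $m_j(t_j)-m_j(t_j+\gamma)\le\gamma n/\tau$.

Let $V_j=\sqrt{t_j}X_j+Z_j'$, with new independent standard Gaussian noises, and let $V=(V_1,\ldots,V_K)$. Given $V$, the vectors $\tilde X_j=X_j-\E[X_j|V_j]$ are independent and centered, with covariances $\Gamma_j=\Cov(X_j|V_j)$, and $\E\tr\Gamma_j\le n$.

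Let $D_j$ be the relative entropy of the conditional law of $\sqrt\gamma\tilde X_j+Z$ given $V$ with respect to $N(0,\Id)$. For any $U$ independent of $Z$ with a finite second moment, $D(U+Z\|Z)=\frac12\E|U|^2-I(U;U+Z)$. Moreover, two independent Gaussian observations at SNRs $t_j$ and $\gamma$ are equivalent to one at SNR $t_j+\gamma$. Therefore
\begin{align}
\E D_j&=\frac\gamma2m_j(t_j)-\big(I_j(t_j+\gamma)-I_j(t_j)\big)\nonumber\\
&\le\frac\gamma2\big(m_j(t_j)-m_j(t_j+\gamma)\big)\le\frac{\gamma^2n}{2\tau}. \label{small-D}
\end{align}

{\bf Step 2.} In this step, we bound the entropy of the interference from below. Fix $i$, and apply Lemma~\ref{clt} conditionally on $V$ to the $k$ vectors $U_j=h_{ij}\tilde X_j$, $j\ne i$. The signs of the $h_{ij}$ do not affect the relative entropies. By (\ref{small-D}), the quantities $w$ and $v$ of the lemma satisfy
$$
\E w\le\frac{4k\gamma^2n}{L\tau}=4\beta^2k^{-1/3}n, \qquad \E v\le\beta n.
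$$
Averaging over $V$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation} \label{interference}
h(N_i+Z_i|V)\ge h(Z_i)+\frac12\E\log\det\Big(\Id+a\sum_{j\ne i}\Gamma_j\Big)-\eta n,
\end{equation}
where
$$
\eta=2\beta k^{-1/6}\big(\sqrt{1+\log k}+\sqrt\beta+1\big)+2\beta^2k^{-1/3}.
$$

{\bf Step 3.} In this step, we average over the users. Put $\bar\Gamma=K^{-1}\sum_j\Gamma_j$ and $\beta'=aK\ge\beta$. For positive semidefinite $A$ and $A'$, we have $\log\det(\Id+A+A')\le\log\det(\Id+A)+\tr A'$. So (\ref{interference}) implies
$$
h(N_i+Z_i|V)\ge h(Z_i)+\frac12\E\log\det(\Id+\beta'\bar\Gamma)-\Big(\frac a2+\eta\Big)n.
$$
The Gaussian maximum entropy bound gives
$$
h(Y_i|V)\le h(Z_i)+\frac12\E\log\det(\Id+\beta'\bar\Gamma+s\Gamma_i).
$$
Furthermore,
$$
I(X_i;Y_i)\le I(X_i;V_i)+I(X_i;Y_i|V)\le\frac{\tau n}2+h(Y_i|V)-h(N_i+Z_i|V).
$$
Combining these three bounds, averaging over $i$, and using the concavity of $\log\det$, we arrive at
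$$
\frac1{nK}\sum_{i=1}^KI(X_i;Y_i)\le\frac1{2n}\E\tr\varphi(\bar\Gamma)+\frac\tau2+\frac a2+\eta, \qquad \varphi(x)=\log\frac{1+(\beta'+s)x}{1+\beta'x}.
$$
The function $\varphi$ is increasing and concave on $[0,\infty)$, and $\E\tr\bar\Gamma\le n$. By Jensen's inequality,
$$
\frac1n\E\tr\varphi(\bar\Gamma)\le\varphi(1)\le\log\Big(1+\frac s{1+\beta}\Big).
$$
Since $\tau/2+a/2+\eta\le C(\beta)\,k^{-1/6}\sqrt{1+\log k}$, the proof is complete.

\end{document}
```

Before compiling, change `\bibit{am22}` in the bibliography to `\bibitem{am22}`.
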